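\documentclass[11pt,leqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Deconvolution with linear inputs]{Adaptive density deconvolution
with linear inputs and Gaussian errors: the gain from dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe $Z_k=X_k+\varepsilon_k$, where the errors are Gaussian with known
variance and $(X_k)$ is a linear process of ARFIMA type, with memory
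parameter $d\geq0$ and unknown innovation density. We show that dependence
can make deconvolution easier than in the independent case, and we find by
how much. For centered, light-tailed innovations whose characteristic
function has no zero and is of exact order $|x|^{-s-1/2}$, $s>1/2$, we
determine up to a factor $1+o(1)$ the highest frequency at which this
function can be estimated. For stationary inputs, $n$ observations reach the
same frequency of the marginal density as $n^\kappa$ independent ones, where
$\kappa$ is the sum of the squared moving average coefficients divided by the
largest of them. For $d>1/2$, the minimax rate for the innovation density is
$(\ln n)^{-2ds}(\ln\ln n)^{(2d-1)s}$ instead of $(\ln n)^{-s}$. When the
inputs are stationary and a Gaussian component is added to the innovations,
we obtain the exact minimax exponents. The rate for the marginal density then
becomes $n^{-1+o(1)}$ past an explicit threshold. A single procedure attains
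all these bounds without knowing the smoothness. It requires the filter to be
known, or only $d$ when $d$ is an integer.
\end{abstract}
\maketitle

\noindent Deconvolution. Linear processes. Long memory. Unit roots. Minimax
rates. Adaptive estimation.

\section{Introduction}

A time series is often recorded by an instrument which adds its own error to
each value. One then observes
\begin{equation}\label{model}
Z_k=X_k+\varepsilon_k,\qquad k=1,\dots,n,
\end{equation}
with i.i.d.\ errors $\varepsilon_k$ which are independent of the inputs
$X_k$. Except in Section~\ref{unknown}, the errors are
$\mathcal N(0,\sigma^2)$ with $\sigma>0$ known. The inputs form a linear
process $X_k=\sum_j a_j\xi_{k-j}$ of ARFIMA type with memory parameter
$d\geq0$. It is stationary if $d<1/2$ and started at zero otherwise. We want
to estimate the density $f$ of the innovations $\xi_k$ and, in the stationary
case, the density $g$ of $X_k$, without knowing how smooth they are.

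For independent inputs the situation is well understood. The noise multiplies
the Fourier transform of $g$ by $e^{-\sigma^2x^2/2}$, and the product is
measured with an error of order $n^{-1/2}$. The frequencies above
$\sqrt{\ln n}/\sigma$ are therefore lost. This leads to a squared error of
order $(\ln n)^{-s}$ for densities of smoothness $s$ (Carroll and Hall
\cite{CH}, Fan \cite{Fan}), and to the faster rates of Butucea and Tsybakov
\cite{BT} for super smooth densities.

For dependent inputs, most of the work has sought conditions under which
these rates survive. Masry \cite{Masry} treated mixing sequences. Comte,
Dedecker and Taupin \cite{CDT} proved that an adaptive projection estimator
keeps the independent rates for $\beta$-mixing and $\tau$-dependent inputs,
including linear processes of short memory. Kulik \cite{Kulik} found that,
under super smooth errors, long memory does not change the optimal bandwidth.
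These estimators use only the one-dimensional empirical distribution of the
$Z_k$, and their optimality refers to classes of processes which contain the
independent sequences. One may ask whether they are still optimal when the
inputs are really dependent. Two results suggest that they may not be.
Without noise, Schick and Wefelmeyer \cite{SW} estimate the marginal density
of a linear process at the parametric rate. With noise, Maillet and Szymanski
\cite{MS} obtain polynomial rates for a diffusion when the sampling step
tends to zero. We answer the question for linear inputs, with the noise level
and the law of the process held fixed.

In Section~\ref{secrisk} we study an estimator based on the joint
characteristic function of a block of observations. A given frequency of one
innovation can be read at many points of this function. We read it at the
point where the function is largest, and we stop when this largest value
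falls to the level of the sampling error. The filter must be known, unless
$d$ is a known integer, in which case the rest of the filter is estimated. We
prove an oracle inequality for centered, light-tailed innovations with a
regular, nonvanishing characteristic function $f^*$. If the inputs are
stationary and $\ln|f^*(x)|=o(x^2)$, it shows that $g$ is recovered up to the
frequency
\[
(1-o(1))\frac{\sqrt{\kappa\ln n}}{\sigma},\qquad\text{where}\quad
\kappa=\frac{\sum_j a_j^2}{\max_j a_j^2}.
\]
In this sense $n$ dependent observations are worth $n^\kappa$ independent
ones. For an AR(1) process with coefficient $0.9$, $\kappa$ exceeds $5$.

In Section~\ref{secminimax} we prove that this gain is the best possible. We
take innovations which are the sum of an $\mathcal N(0,\tau^2)$ variable and
of an independent light-tailed variable whose characteristic function is of
exact order $(1+|x|)^{-s-1/2}$, with $s>1/2$. We require $d<1/2$ when
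$\tau>0$. Theorem~\ref{main}, our main result, identifies a critical
frequency $T_n$ through a variational problem. For every $\delta>0$, the
estimator recovers $f^*$ below $(1-\delta)T_n$ with a polynomially small
relative error. Above $(1+\delta)T_n$, there is a law in the class for which
$f^*$ can be doubled without any test noticing it.

The minimax rates follow. For $\tau=0$ there is a transition at the boundary
of stationarity. The risk for $f$ improves by a constant factor when $d<1/2$,
by a power of $\ln\ln n$ when $d=1/2$, and by a power of $\ln n$ when
$d>1/2$. For a random walk the classical rate is squared, up to a power of
$\ln\ln n$. For $\tau>0$ and $d<1/2$, the minimax risks for $f$ and $g$ are
$n^{-\nu+o(1)}$ and $n^{-\min(1,\kappa\nu)+o(1)}$, where $\nu$ is the mean
gain of a Wiener filter. Some lower bound on $|f^*|$ is needed: over a whole
Sobolev ball, the order $(\ln n)^{-s}$ cannot be improved for any $d$
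(Proposition~\ref{sobolev}).

Several ingredients come from elsewhere. Recovering a component of a linear
model from logarithmic derivatives of a joint characteristic function goes
back to Kotlarski \cite{Kot} and to Li and Vuong \cite{LV}. The version with
second derivatives is that of Bonhomme and Robin \cite{BR}, who work with a
fixed number of measurements. Belomestny \cite{Bel} recovers a law from that
of a linear combination of independent copies. In the stationary case, the
critical frequency is expressed by Kolmogorov's interpolation formula
\cite{Kol}. Lemma~\ref{drop} is a Gaussian form of the variance drop
inequality (see Madiman and Barron \cite{MB}), and Section~\ref{unknown} uses
local means as in the pre-averaging method \cite{JLMPV}. To our knowledge,
the critical frequency, the resulting rates and the lower bounds are new.

\section{Linear inputs}

For a function $u$ on $\R$, let $u^*(x)=\int e^{\ii xy}u(y)dy$. For a
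sequence $v$, let $v^*(\omega)=\sum_jv_je^{\ii j\omega}$. In both cases
$\|\cdot\|$ is the $\mathbb L_2$ norm. We denote by $\mu$ the uniform
probability on $[-\pi,\pi]$.

\subsection{The filter}
Let $(\xi_k)_{k\in\Z}$ be i.i.d.\ and centered, with density $f$ and finite
variance, and independent of $(\varepsilon_k)_{k\in\Z}$. We assume
throughout:

\medskip\noindent$(\mathbf A_1)$\quad
$b(z)=\sum_{j\geq0}b_jz^j=(1-z)^d\beta(z)$, where $d\geq0$, $\beta(0)=1$, and
$\beta$ has real coefficients and is holomorphic without zeros in a
neighborhood of the closed unit disc.

\medskip\noindent Let $a(z)=\sum_{j\geq0}a_jz^j=1/b(z)$. Then
$a_j=O(j^{d-1})$ and $b_j=O(j^{-d-1})$, and both decay geometrically if
$d=0$. The inputs are
\[
X_k=\sum_{j\geq0}a_j\xi_{k-j}\quad\text{if }d<1/2,\qquad
X_k=\sum_{j=0}^{k-1}a_j\xi_{k-j}\quad\text{if }d\geq1/2 .
\]
In the first case $g^*(x)=\prod_jf^*(a_jx)$, and we put
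$a_*=\max_j|a_j|\geq1$ and $\kappa=\|a\|^2/a_*^2$.

\subsection{Residuals}
Applying the filter $b$ to the observations gives, up to an effect of the
initial values,
\[
Y_k=\xi_k+\eta_k,\qquad\text{where}\quad
\eta_k=\sum_{j\geq0}b_j\varepsilon_{k-j}.
\]
The inputs are now independent and the errors are correlated, with
\[
Q(v):=\Var\Big(\sum_jv_j\eta_j\Big)=\int|v^*|^2S\,d\mu,\qquad
S(\omega)=\sigma^2|b(e^{\ii\omega})|^2 .
\]
For $d<1/2$ and $\tau\geq0$, Kolmogorov's formula \cite{Kol} states that
\begin{equation}\label{kolmo}
\inf\big\{Q(u)+\tau^2\|u\|^2:\ u\text{ finitely supported},\ u_0=1\big\}
=\frac1{V(\tau)},\qquad V(\tau)=\int\frac{d\mu}{S+\tau^2}.
\end{equation}
Note that $V(0)=\|a\|^2/\sigma^2$.

\subsection{Examples}
\noindent{\bf ARMA processes.} Every causal and invertible ARMA process
satisfies $(\mathbf A_1)$ with $d=0$. For $X_k=\rho X_{k-1}+\xi_k$ one has
$\kappa=1/(1-\rho^2)$.

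\medskip\noindent{\bf Long memory.} Stationary ARFIMA processes correspond to
$0<d<1/2$. For $\beta=1$ one has $\kappa=\Gamma(1-2d)/\Gamma(1-d)^2$, which
tends to infinity as $d\to1/2$.

\medskip\noindent{\bf Integrated processes.} ARIMA processes correspond to
integer values of $d$. For $b(z)=1-z$, \eqref{model} is the random walk plus
noise, also called the local level model.

\section{Assumptions and estimators}

We use throughout the sequences
\[
\ell=\ln n,\quad L=\frac{\ell}{\ln\ell},\quad
K=\Big\lfloor\frac{\ell}{\sqrt{\ln\ell}}\Big\rfloor,\quad
R=e^{\ell^{1/3}},\quad \lambda_n=\frac{e^{\sqrt\ell}}{\sqrt n},
\]
and the window $W=\{-K,\dots,K\}$. They are chosen so that $L=o(K)$ and, for
every fixed $C$, $C^K=n^{o(1)}$, $\ell^C=o(R)$ and
$R^C/\sqrt n=o(\lambda_n)$. The letters $c$ and $C$ denote positive constants
which do not depend on $n$. All statements are for $n$ large enough.

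\subsection{Assumptions on the innovations and on the filter}
The innovations satisfy, for some $A>0$:

\medskip\noindent$(\mathbf A_2)$\quad $\|f\|\leq A$,
$\E\exp(|\xi_0|^{1/3})\leq A$, $f^*$ has no zero, and its continuous
logarithm $\Psi$ satisfies $|\Psi''(x)|\leq A(1+|x|)^A$.

\medskip\noindent The Laplace, logistic and Gaussian laws are examples. Note
that $\Psi(0)=\Psi'(0)=0$.

We also need an estimator $\hat b$ of the filter, with $\hat b_0=1$. Let
$\hat a$ be the sequence of coefficients of $1/\hat b(z)$, and let
$\hat Y_k=\sum_{j<k}\hat b_jZ_{k-j}$.

\medskip\noindent$(\mathbf A_3)$\quad With probability at least $1-Cn^{-2}$,
uniformly over the densities $f$ considered,
\[
\sum_{n/2<k\leq n}(\hat Y_k-Y_k)^2+n\|\hat b-b\|^2\leq R^2,
\qquad\text{and, if }d<1/2,\qquad n\|\hat a-a\|^2\leq R^2 .
\]

\noindent Under $(\mathbf A_2)$, Lemma~\ref{filter} shows that
$(\mathbf A_3)$ holds in two cases. If the filter is known, one takes
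$\hat b=b$. If $d$ is a known integer and $\beta$ is unknown, one fits a long
autoregression. The second case covers ARMA inputs with unknown orders and
coefficients.

\subsection{The ridge of the characteristic function}
For $v$ in the box $\mathcal B=[-R,R]^W$, let
\[
\Phi(v)=\E\exp\Big(\ii\sum_{j\in W}v_jY_j\Big)
=e^{-Q(v)/2}\prod_{j\in W}f^*(v_j).
\]
Writing $\partial$ for the derivative with respect to $v_0$, we have
\begin{equation}\label{identity}
\Psi''(v_0)=\frac{\partial^2\Phi}{\Phi}(v)
-\Big(\frac{\partial\Phi}{\Phi}(v)\Big)^2+\sigma^2\|b\|^2 .
\end{equation}
The coordinates $v_j$, $j\neq0$, are free in this identity. They can cancel
part of the noise, but each of them costs a factor $f^*(v_j)$. The best
compromise is measured by
\[
M(t)=\max\{|\Phi(v)|:\ v\in\mathcal B,\ v_0=t\},\qquad 0\leq t\leq R .
\]

\subsection{Construction of the estimators}
Let $\hat\Phi(v)$ be the mean of $\exp(\ii\sum_{j\in W}v_j\hat Y_{k+j})$ over
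$n/2+K<k\leq n-K$. Define $\hat M$ from $\hat\Phi$ as $M$ is defined from
$\Phi$, and let $\hat v(t)$ be a measurable choice of maximizer. The cutoff
is
\[
\hat T=\max\{t\leq R:\ \hat M\geq\lambda_n\text{ on }[0,t]\}.
\]
For $0\leq t\leq\hat T$ put
\[
\hat\Psi(t)=\int_0^t(t-y)\Big[\frac{\partial^2\hat\Phi}{\hat\Phi}(\hat v(y))
-\Big(\frac{\partial\hat\Phi}{\hat\Phi}(\hat v(y))\Big)^2
+\sigma^2\|\hat b\|^2\Big]dy,\qquad \hat\Psi(-t)=\overline{\hat\Psi(t)} .
\]
Let $\Pi(z)=z/\max(1,|z|)$ be the projection on the unit disc. The estimators
$\tilde f$ and, for $d<1/2$, $\tilde g$ are defined by
\[
\tilde f^*(x)=\Pi\big(e^{\hat\Psi(x)}\big)\ind_{|x|\leq\hat T},\qquad
\tilde g^*(x)=\Pi\Big(\exp\sum_j\hat\Psi(\hat a_jx)\Big)
\ind_{\hat a_*|x|\leq\hat T},
\]
where $\hat a_*=\sup_j|\hat a_j|$. We set $\tilde g=0$ if
$\|\hat a\|=\infty$. No parameter of the law of $\xi_0$ enters the
construction. The maximization is not convex, and we do not study its
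computational cost.

\section{Risk bounds for the adaptive estimators}\label{secrisk}

Let $r_n(t)=\min\big(1,\,2\lambda_n/\min_{[0,t]}M\big)$ for $0\leq t\leq R$,
and $r_n(t)=1$ for $t>R$.

\begin{thm}\label{oracle}
Assume $(\mathbf A_1)$--$(\mathbf A_3)$. With probability at least
$1-Cn^{-2}$, one has $|\tilde f^*(x)-f^*(x)|\leq|f^*(x)|\,r_n(|x|)$ for all
$x$. Moreover
\[
\E\|\tilde f-f\|^2\leq\frac1{2\pi}\int|f^*(x)|^2r_n(|x|)^2dx+\frac Cn
\]
and, if $d<1/2$,
\[
\E\|\tilde g-g\|^2\leq\frac1{2\pi}\int|g^*(x)|^2r_n(a_*|x|+1)^2dx+\frac Cn .
\]
These bounds are uniform over the densities satisfying $(\mathbf A_2)$.
\end{thm}

The frequencies where $r_n=1$ give a squared bias, and the others give a
variance term. In classical deconvolution the role of $M$ is played by the
modulus of the characteristic function of one observation. Here $M$ can be
much larger.

\begin{cor}\label{power}
Assume $(\mathbf A_1)$--$(\mathbf A_3)$ with $d<1/2$, and let $f$ be fixed
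with $\ln|f^*(x)|=o(x^2)$ as $x\to\infty$. For every $\delta\in(0,1)$,
\[
\E\|\tilde g-g\|^2\leq\frac{1+o(1)}{2\pi}
\int_{|x|>(1-\delta)\sqrt{\kappa\ln n}/\sigma}|g^*(x)|^2dx .
\]
\end{cor}

By comparison, the variance term of the projection estimators of \cite{CDT}
tends to infinity as soon as their cutoff exceeds
$(1+\delta)\sqrt{\ln n}/\sigma$. Note that $\kappa>1$ unless the inputs are
independent, and that long memory is allowed.

\section{Minimax bounds}\label{secminimax}

Fix $\gamma>1$ and $\tau\geq0$. Let $\F=\F(\gamma,\tau,A)$ be the set of the
densities of $\xi'+\tau N$, where $N$ is standard Gaussian, $\xi'$ is
centered and independent of $N$, and
\[
\E\exp(|\xi'|^{1/3})\leq A,\qquad
A^{-1}\leq(1+x^2)^{\gamma/2}\,|\E e^{\ii x\xi'}|\leq A
\quad\text{for all }x .
\]
This is the two-sided condition which is usually imposed on ordinary smooth
errors. For instance, $\xi'$ may have a Laplace law or a centered gamma law
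with shape $\gamma$. The class $\F$ satisfies $(\mathbf A_2)$ with another
constant.

In Sections \ref{seccrit} to \ref{secgauss}, $A$ is larger than a constant
depending only on $\gamma$. The upper bounds assume $(\mathbf A_3)$. The
lower bounds hold even if the filter is known.

\subsection{The critical frequency}\label{seccrit}
Define
\[
J(v)=Q(v)+\tau^2\|v\|^2+\gamma\sum_{j\in W}\ln(1+v_j^2),\qquad
T_n=\max\{v_0:\ v\in\R^W,\ J(v)\leq\ln n\}.
\]

\begin{thm}\label{main}
Assume that $\tau=0$ and $d\geq0$, or that $\tau>0$ and $d<1/2$. Let
$\delta\in(0,1)$.
\begin{enumerate}
\item There is $c>0$ such that $r_n((1-\delta)T_n)\leq n^{-c}$ for all
$f\in\F$. Hence, with probability at least $1-Cn^{-2}$,
\[
\sup_{|x|\leq(1-\delta)T_n}\Big|\frac{\tilde f^*(x)}{f^*(x)}-1\Big|
\leq n^{-c}.
\]
\item There are $f_0\in\F$, depending only on $\gamma$ and $\tau$, and
$f_1=f_{1,n}\in\F$, such that $0<f_0^*\leq f_1^*$,
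\[
f_1^*(x)=2f_0^*(x)\quad\text{for all }|x|\geq(1+\delta)T_n,
\]
and the total variation distance between the two laws of $(Z_1,\dots,Z_n)$
tends to zero.
\item One has $T_n^2\sim V(\tau)\ln n$ if $d<1/2$,
\[
T_n^2\sim\frac{\ln n\,\ln\ln n}{\pi\sigma^2\beta(1)^2}
\quad\text{if }d=\tfrac12,\qquad
T_n^2\asymp\frac{(\ln n)^{2d}}{(\ln\ln n)^{2d-1}}\quad\text{if }d>\tfrac12 .
\]
For the random walk, $T_n\sim\ln n/(4\sigma\sqrt{2\gamma\ln\ln n})$.
\end{enumerate}
\end{thm}

\subsection{Ordinary smooth innovations}
For $\tau=0$, the densities in $\F$ have smoothness $s=\gamma-1/2$, in the
sense that $\int_{|x|>t}|f^*|^2\asymp t^{-2s}$. Below, infima are over all
estimators.

\begin{thm}\label{ordinary}
Let $\tau=0$ and $d\geq0$. There are $c,C>0$, depending only on $\gamma$ and
$A$, such that for $n$ large enough
\[
cT_n^{-2s}\leq\inf_{\hat f}\sup_{f\in\F}\E\|\hat f-f\|^2
\leq\sup_{f\in\F}\E\|\tilde f-f\|^2\leq CT_n^{-2s}.
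\]
If $d<1/2$, $\delta\in(0,1)$, and $g_0$ is the marginal density associated
with $f_0$, then
\[
\inf_{\hat g}\sup_{f\in\F:\ f_0^*\leq f^*\leq2f_0^*}\E\|\hat g-g\|^2\geq
\frac{1-o(1)}{8\pi}\int_{|x|>(1+\delta)\sqrt{\kappa\ln n}/\sigma}
|g_0^*(x)|^2dx .
\]
\end{thm}

The second bound is the converse of Corollary~\ref{power}. The rates given by
the first one are listed in Table~\ref{rates}.

\begin{table}[ht]
\caption{Order of the minimax risk for $f$ over $\F(\gamma,0,A)$.}
\label{rates}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}\hline
inputs & rate\\\hline
independent & $(\ln n/\sigma^2)^{-s}$\\
$0\leq d<1/2$ & $(\|a\|^2\ln n/\sigma^2)^{-s}$\\
$d=1/2$ & $(\ln n\,\ln\ln n)^{-s}$\\
$d>1/2$ & $(\ln n)^{-2ds}(\ln\ln n)^{(2d-1)s}$\\\hline
\end{tabular}
\end{center}
\end{table}

The faster rates for $d\geq1/2$ rely on the roughness of the neighboring
innovations. They disappear if $f^*$ is allowed to vanish.

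\begin{prop}\label{sobolev}
Let $d\geq0$, $s>0$, and let $A$ be large enough. Over the centered densities
such that $\E\exp(|\xi_0|^{1/3})\leq A$ and
$\int|f^*(x)|^2(1+x^2)^sdx\leq A$, the minimax risk for $f$ is at least
$c(\ln n)^{-s}$.
\end{prop}

\subsection{Innovations with a Gaussian component}\label{secgauss}

\begin{thm}\label{gauss}
Let $\tau>0$, $d<1/2$, and
\[
\nu=\tau^2V(\tau)=\int\frac{\tau^2|a(e^{\ii\omega})|^2}
{\sigma^2+\tau^2|a(e^{\ii\omega})|^2}\,d\mu(\omega).
\]
Then
\[
\inf_{\hat f}\sup_{f\in\F}\E\|\hat f-f\|^2=n^{-\nu+o(1)},\qquad
\inf_{\hat g}\sup_{f\in\F}\E\|\hat g-g\|^2=n^{-\min(1,\kappa\nu)+o(1)},
\]
and these rates are attained by $\tilde f$ and $\tilde g$.
\end{thm}

Let $\tau_X^2=\tau^2\|a\|^2$ be the variance of the Gaussian component of
$X_k$. For the smoothness of $g$, the bounds of \cite{CDT} give the exponent
$\tau_X^2/(\tau_X^2+\sigma^2)$ of the independent case. Since
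$a_*\leq\int|a(e^{\ii\omega})|d\mu$, the Cauchy--Schwarz inequality shows
that $\kappa\nu$ is never smaller. Take for example an AR(1) process with
$\tau_X=\sigma$. The independent exponent is $1/2$, whereas
\[
\kappa\nu=\frac1{2\sqrt{1-\rho^2}} .
\]
The rate for $g$ is thus $n^{-1+o(1)}$ exactly when $|\rho|\geq\sqrt3/2$.

\subsection{Case of an unknown noise}\label{unknown}
For the random walk, most of the gain remains when the errors are neither
Gaussian nor of known law. Let $p=\lfloor L/(20\gamma)\rfloor$. For $r=1,2$,
let $\hat\psi_r$ be the empirical characteristic function of the variables
\[
U_k^{(r)}=\frac1p\sum_{j=0}^{p-1}(Z_{k+r+j}-Z_{k-j}),\qquad p\leq k<n-p,
\]
and define
$\check f^*(x)=\Pi(\hat\psi_2(x)/\hat\psi_1(x))\ind_{|x|\leq p/\sigma}$,
with the value $0$ where $\hat\psi_1(x)=0$.

\begin{prop}\label{walk}
Let $X_k=\xi_1+\dots+\xi_k$, and let the errors be i.i.d.\ with any law of
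variance at most $\sigma^2$. Then, uniformly over $f\in\F(\gamma,0,A)$,
\[
\E\|\check f-f\|^2\leq C\Big(\frac{\ln\ln n}{\ln n}\Big)^{2s}.
\]
\end{prop}

The estimator uses $\gamma$ and the bound $\sigma$. The characteristic
function of the errors may even vanish outside an interval.

\section{Proofs}

\subsection{Proof of Theorem \ref{oracle}}
We work on the event where the bounds of $(\mathbf A_3)$ and of
Lemma~\ref{deviation} hold. By $(\mathbf A_2)$ and the product form of
$\Phi$, we have $|\partial^r\Phi/\Phi|\leq R^C$ on $\mathcal B$ for $r=1,2$.
Let $t\leq\hat T$. Since $\hat M(t)\geq\lambda_n$ and
$|\hat M-M|\leq\lambda_n$,
\[
|\hat\Phi(\hat v(t))|=\hat M(t)\geq\max(\lambda_n,M(t)/2)
\geq\lambda_n/r_n(t).
\]
At the point $\hat v(t)$ we thus have
\[
\Big|\frac{\partial^r\hat\Phi}{\hat\Phi}-\frac{\partial^r\Phi}{\Phi}\Big|
=\frac{\big|\partial^r\hat\Phi-\partial^r\Phi
-(\hat\Phi-\Phi)\,\partial^r\Phi/\Phi\big|}{|\hat\Phi|}
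\leq\frac{R^C}{\sqrt n\,\lambda_n}\,r_n(t).
\]
The error on $\|b\|^2$ obeys the same bound, because $r_n\geq\lambda_n$. As
$r_n$ is nondecreasing, \eqref{identity} gives
\begin{equation}\label{errpsi}
|\hat\Psi(x)-\Psi(x)|\leq R^{-3}x^2r_n(|x|),\qquad|x|\leq\hat T .
\end{equation}
This proves the bound on $\tilde f^*(x)$ for $|x|\leq\hat T$, since $\Pi$ can
only reduce the error. If $\hat T<R$, then $\hat M(\hat T)=\lambda_n$ and
$M(\hat T)\leq2\lambda_n$. Hence $r_n=1$ on $(\hat T,\infty)$ in all cases,
and the bound also holds where $\tilde f^*=0$.

We turn to $g$. For $|x|\leq R$ we have $\hat a_*|x|\leq a_*|x|+1$. If
$\hat a_*|x|>\hat T$, it follows that $r_n(a_*|x|+1)=1$. Otherwise
$|x|\leq R$, and we use \eqref{errpsi} together with
$|\Psi'(y)|\leq R^C|y|$ for $|y|\leq R+1$:
\[
\sum_j|\hat\Psi(\hat a_jx)-\Psi(a_jx)|
\leq R^{-1}\|\hat a\|^2r_n(a_*|x|+1)
+R^C\|\hat a-a\|\,(\|\hat a\|+\|a\|).
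\]
The right side is $o(r_n(a_*|x|+1))$. Therefore
$|\tilde g^*(x)-g^*(x)|\leq|g^*(x)|\,r_n(a_*|x|+1)$ for all $x$.

Parseval's formula now gives the integrals in the theorem. The complementary
event has probability at most $Cn^{-2}$, and on it the squared errors are at
most $CR$. \qed

\subsection{Proof of Corollary \ref{power}}
Assume more generally that $-2\ln|f^*(x)|/x^2\to\tau^2\geq0$. By
\eqref{kolmo}, there is a finitely supported $u$ with $u_0=1$ and
$Q(u)+\tau^2\|u\|^2\leq(1+\delta)/V(\tau)$. For $0\leq t\leq\ell$ we have
$tu\in\mathcal B$, so that
$M(t)^2\geq|\Phi(tu)|^2\geq c\exp(-(1+2\delta)t^2/V(\tau))$. Consequently
\begin{equation}\label{rn}
r_n(t)^2\leq\min\Big(1,\ n^{-1+o(1)}e^{(1+2\delta)t^2/V(\tau)}\Big)
\quad\text{for all }t\geq0 .
\end{equation}

Take $\tau=0$. Since $a_*^2\kappa/\sigma^2=V(0)$ and
$(1+2\delta)(1-\delta)^2<1$, we get $r_n(a_*|x|+1)\leq n^{-c}$ for
$|x|\leq(1-\delta)\sqrt{\kappa\ell}/\sigma$. Next,
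$|\ln|f^*(y)||\leq Cy^2$ for all $y$, so dominated convergence gives
$\ln|g^*(x)|=\sum_j\ln|f^*(a_jx)|=o(x^2)$. The integral in the corollary is
therefore $n^{-o(1)}$, and it dominates the other terms of
Theorem~\ref{oracle}. \qed

\subsection{Proof of Theorem \ref{main} (1) and (3)}\label{convention}
Write $\xi_k=\xi_k'+\tau N_k$. Here, in Section~\ref{lower} and in Lemmas
\ref{local} to \ref{cost}, we move $\tau N_k$ into the noise. Thus $\eta_k$,
$S$ and $Q$ stand for $\eta_k+\tau N_k$, $S+\tau^2$ and
$Q+\tau^2\|\cdot\|^2$, and $Y_k=\xi'_k+\eta_k$.

Let $v$ attain the maximum which defines $T_n$. By Lemmas \ref{local} and
\ref{cost}, $\|v\|_\infty\leq\ell^C$ and $Q(v)\geq c\ell$. For
$0\leq y\leq1-\delta$ we thus have $yv\in\mathcal B$ and
$J(yv)\leq J(v)-\delta Q(v)\leq(1-c\delta)\ell$. Hence, for $f\in\F$,
\[
M(yT_n)^2\geq A^{-2(2K+1)}e^{-J(yv)}\geq n^{-1+c\delta-o(1)} .
\]
This proves (1).

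The three general formulas in (3) are Lemma~\ref{cost}(2). For the random
walk, $Q(v)=\sigma^2\sum_j(v_j-v_{j+1})^2$, and we already know that
$T_n\asymp\ell/\sqrt{\ln\ell}$. Let $t$ be of this order. The profile
$v_j=t(1-|j|/p)_+$, with
$p=\lceil\sigma t/\sqrt{2\gamma\ln\ell}\,\rceil=o(K)$, satisfies
$J(v)\leq(4+o(1))\sigma t\sqrt{2\gamma\ln\ell}$. Conversely, let $v$ be any
profile with $v_0=t$. As long as $v_j\geq t/\ln\ell$,
\[
\sigma^2(v_j-v_{j\pm1})^2+\gamma\ln(1+v_j^2)
\geq(2-o(1))\,\sigma\sqrt{2\gamma\ln\ell}\;|v_j-v_{j\pm1}| .
\]
We sum on each side of $0$ until $v$ first falls below $t/\ln\ell$. Only the
term $\gamma\ln(1+t^2)$ is counted twice, so
$J(v)\geq(4-o(1))\sigma t\sqrt{2\gamma\ln\ell}$. \qed

\subsection{Proof of Theorem \ref{main} (2)}\label{lower}
We join $f_0$ to $f_1$ by a segment and bound the score along it. The score
of each innovation is replaced by a conditional expectation which involves
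only $2K+1$ innovations. We then show that these conditional scores are
small, and that they add up almost as independent variables do.

\medskip\noindent{\bf 1) The hypotheses.} Let $q$ be the function of
Lemma~\ref{envelope} and let $t=(1+\delta/2)T_n$. For $\theta\in[0,1]$, give
$\xi'$ the density $q\pi_\theta$, where
\[
\pi_\theta(x)=\sum_{k\in\Z}(c_k+\theta c'_k)e^{\ii kx},\qquad
c_k=c_0(1+k^2)^{-\gamma/2},\qquad c'_k=c_k\ind_{|k|\geq t},
\]
and $c_0$ is such that $\int q\pi_0=1$. The function $\pi_0$ is proportional
to the periodized density of a symmetrized gamma law, so it is continuous and
positive. As $\sum c'_k\to0$, we have $c\leq\pi_\theta\leq C$. The
characteristic function of $\xi'$ is
\[
\sum_k(c_k+\theta c'_k)\,q^*(x+k).
\]
It equals $1$ at $x=0$, it is of exact order $(1+x^2)^{-\gamma/2}$, and it is
nondecreasing in $\theta$. Let $f_\theta$ be the density of $\xi'+\tau N$.
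Then $f_\theta\in\F$ if $A$ is large enough, and
\begin{equation}\label{ratio}
0<f_0^*\leq f_\theta^*\leq(1+\theta)f_0^*,\qquad
f_\theta^*(x)=(1+\theta)f_0^*(x)\quad\text{for }|x|\geq t+6 .
\end{equation}
The score $h_\theta=\sum_kc'_ke^{\ii k\cdot}/\pi_\theta$ is bounded, and
$h_\theta(\xi')$ is centered.

\medskip\noindent{\bf 2) Conditional scores.} If $d\geq1/2$, set $n_0=0$. If
$d<1/2$, take $n_0>2n$ and keep $\theta=0$ for the innovations of index at
most $-n_0$. Our bounds will not depend on $n_0$. As $n_0\to\infty$, the law
of $Z=(Z_1,\dots,Z_n)$ converges weakly to the desired one, and the total
variation distance is lower semicontinuous. So this modification is harmless.
For any measurable $F$ with $|F|\leq1$,
\[
\frac{d}{d\theta}\E_\theta F(Z)
=\sum_{-n_0<j\leq n}\E_\theta\big[F(Z)h_\theta(\xi'_j)\big].
\]

For each $j$ we choose a finite set $I_j\ni j$ and a centered Gaussian vector
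$G^{(j)}$ indexed by $I_j$, independent of $\xi'$, with the following
property. The sample $Z$ is a function of $U_j=\xi'_{I_j}+G^{(j)}$ and of
variables independent of $(\xi'_{I_j},G^{(j)})$. With
$H_j=\E_\theta[h_\theta(\xi'_j)\mid U_j]$, it then follows that
\begin{equation}\label{deriv}
\Big|\frac d{d\theta}\E_\theta F(Z)\Big|
\leq\E_\theta\Big|\sum_{-n_0<j\leq n}H_j\Big| .
\end{equation}
There are three kinds of indices.

The \emph{central} indices are $-n<j\leq n$ if $d<1/2$, and $K<j\leq n$ if
$d\geq1/2$. For them $I_j=j+W$. The \emph{initial} indices are
$1\leq j\leq K$ when $d\geq1/2$. For them $I_j=\{1,\dots,2K+1\}$. In both
cases $G^{(j)}=(P_{I_j}\eta_k)_{k\in I_j}$, where $P_I$ is the projection on
the Gaussian space $\HH_I$ of Lemma~\ref{local}.

Let us check the required property. Since $P_I\eta_k=0$ for $k\notin I$, the
whole sequence $Y$ is a function of $U_j$, of the $\xi'_k$ with
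$k\notin I_j$, and of Gaussian variables orthogonal to $\HH_{I_j}$. If
$d<1/2$, then $Z_k=\sum_la_lY_{k-l}$ in $\mathbb L_2$ is a function of $Y$.
If $d\geq1/2$, then $Z$ is a function of $Y$ and of
$(\varepsilon_k)_{k\leq0}$, and the latter variables are orthogonal to
$\HH_{I_j}$ by Lemma~\ref{local}.

The \emph{remote} indices are $-n_0<j\leq-n$ when $d<1/2$. For them
$I_j=\{j\}$ and
\[
G^{(j)}=\frac{\sum_{k=1}^na_{k-j}\varepsilon_k}{\sum_{k=1}^na_{k-j}^2},
\qquad w_j:=\Var G^{(j)}=\frac{\sigma^2}{\sum_{k=1}^na_{k-j}^2} .
\]
If the denominator vanishes, $Z$ does not depend on $\xi'_j$ and we drop this
index.

\medskip\noindent{\bf 3) Size of a conditional score.} Let $I=I_j$ and
$G=G^{(j)}$, with covariance matrix $\Gamma$. The variable $U_j$ has density
\[
p_U(y)=\E\prod_{k\in I}(q\pi_\theta)(y_k-G_k)
\geq c^{|I|}\,\E\prod_{k\in I}q(y_k-G_k).
\]
The product of $p_U(y)$ by the value of $H_j$ at $y$ is given by the same
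formula, with $\pi_\theta$ replaced by $\sum_kc'_ke^{\ii k\cdot}$ in the
factor of index $j$. We expand all the Fourier series. For $v\in\Z^I$,
\[
\E\Big[e^{-\ii v\cdot G}\prod_kq(y_k-G_k)\Big]
=e^{-v\cdot\Gamma v/2}\,\E\prod_kq\big(y_k-G_k+\ii(\Gamma v)_k\big).
\]
This identity is immediate when the factors are complex exponentials, and $q$
is a compactly supported mixture of these. Lemma~\ref{envelope} now gives
\begin{equation}\label{packet}
|H_j|\leq C^{|I|}\sum_{v\in\Z^I}c'_{v_j}\prod_{k\neq j}(c_{v_k}+c'_{v_k})
\exp\Big(-\frac{v\cdot\Gamma v}2+6\|\Gamma v\|_1\Big).
\end{equation}

For a remote index and $t\geq24$, this yields $|H_j|\leq Ce^{-w_j}$. We have
$w_j\geq cn^{1-2d}$ and $\sum_jw_j^{-1}\leq n\|a\|^2/\sigma^2$. Hence
\begin{equation}\label{remote}
\sum_{j\text{ remote}}|H_j|\leq Cn\sup_jw_je^{-w_j}\longrightarrow0 .
\end{equation}

For the other indices we identify $I$ with $W$ by translation. Then
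$v\cdot\Gamma v=Q_W(v)$, in the notation of Section~\ref{technical}. Since
$Q_W\leq Q$, the norm of $\Gamma$ is bounded, and
$\|\Gamma v\|_1\leq C\sqrt{KQ_W(v)}$. Fix a small $\alpha>0$, on which $C$
may now depend. We have $6\|\Gamma v\|_1\leq\alpha Q_W(v)/2+CK$, so that
\[
|H_j|\leq C^K\sum_{|v_j|\geq t}e^{-(1-\alpha)J_W(v)/2}
\leq C^K\exp\Big(-\frac{1-2\alpha}2\min_{|v_j|\geq t}J_W(v)\Big)
\sum_{v\in\Z^W}e^{-\alpha J_W(v)/2}.
\]

The last sum is at most $C^K$. To see this, let $m=\lfloor d\rfloor+1$ and
take in $W$ a family of $\lfloor(2K+1)/m\rfloor$ disjoint blocks of $m$
consecutive sites. If $B$ is the block on which $\prod(1+v_k^2)$ is smallest,
then
\[
\prod_{k\in W}(1+v_k^2)^{-\alpha\gamma/2}\leq\prod_{k\in B}(1+v_k^2)^{-1}.
\]
Given $B$, the vector $v$ is determined by its values on $B$ and by the
integers $(\nabla^mv)_k$. By \eqref{bessel}, the sum is therefore at most
$CK\big(\sum_{l\in\Z}e^{-c\alpha l^2}\big)^{2K+1}$.

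We now apply Lemma~\ref{cost}(3), and Lemma~\ref{cost}(4) with $\delta/2$ in
place of $\delta$. For $\alpha$ small enough they give
\begin{equation}\label{small}
|H_j|\leq n^{-1/2-c}\quad\text{for central }j,\qquad
|H_j|\leq n^{-c}\quad\text{for initial }j .
\end{equation}

\medskip\noindent{\bf 4) Summation.} The initial indices contribute at most
$Kn^{-c}$ to \eqref{deriv}. For the central indices, the $H_j$ are centered,
and we condition on the sequence $\xi'$. The variable $\E(H_j\mid\xi')$
depends only on $\xi'_{j+W}$, so
\[
\Var\Big(\sum_j\E(H_j\mid\xi')\Big)\leq(4K+1)\sum_j\E H_j^2 .
\]
Given $\xi'$, the variable $H_j$ is a function of $\HH_{j+W}$. Lemmas
\ref{local} and \ref{drop} then give
\[
\E\Var\Big(\sum_jH_j\Bigm|\xi'\Big)\leq CK^{2m+1}\sum_j\E H_j^2 .
\]
By \eqref{small}, both right sides tend to zero. Together with
\eqref{remote}, this shows that \eqref{deriv} tends to zero uniformly in
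$\theta$, $F$ and $n_0$. We integrate over $\theta\in[0,1]$ and conclude with
\eqref{ratio}. \qed

\subsection{Proofs of Theorems \ref{ordinary} and \ref{gauss}}
We use the standard two-point bound. If two laws of the sample are at total
variation distance $\Delta$ and the corresponding targets are $u_0$ and
$u_1$, then every estimator has risk at least $(1-\Delta)\|u_1-u_0\|^2/4$
under one of them. Let $g_\theta$ be the marginal density associated with
$f_\theta$. By \eqref{ratio},
\begin{equation}\label{gap}
g_\theta^*(x)-g_0^*(x)\geq\theta g_0^*(x)>0\quad\text{for }a_*|x|\geq t+6 .
\end{equation}

Let $\tau=0$. The upper bound of Theorem~\ref{ordinary} follows from
Theorem~\ref{oracle} and Theorem~\ref{main}(1) with $\delta=1/2$. The lower
bounds follow from Theorem~\ref{main}(2), from \eqref{gap} with $\theta=1$,
and from $T_n/a_*\sim\sqrt{\kappa\ell}/\sigma$.

Let $\tau>0$. Then \eqref{rn} holds uniformly over $\F$, and
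\[
|f^*(x)|^2\leq e^{-\tau^2x^2},\qquad|g^*(x)|^2\leq e^{-\tau^2\|a\|^2x^2}.
\]
In \eqref{rn} we use $\min(1,y)\leq y^\alpha$ for $\alpha\in(0,1]$. If
$\alpha(1+2\delta)<\nu$, Theorem~\ref{oracle} bounds the risk of $\tilde f$
by $n^{-\alpha+o(1)}$. If $\alpha(1+2\delta)<\kappa\nu$, it gives the same
bound for $\tilde g$. The upper bounds follow by letting $\delta\to0$.

Conversely, $|f_0^*(x)|^2=e^{-\tau^2x^2+o(x^2)}$, and dominated convergence
gives $|g_0^*(x)|^2=e^{-\tau^2\|a\|^2x^2+o(x^2)}$. Since
$\tau^2T_n^2\sim\nu\ell$, the pair $f_0,f_1$ gives the lower bounds
$n^{-\nu(1+\delta)^2-o(1)}$ for $f$ and $n^{-\kappa\nu(1+\delta)^2-o(1)}$ for
$g$.

It remains to show that the minimax risk for $g$ is at least $c/n$. In
Section~\ref{lower}, take for $t$ a large constant. For the central indices,
keep $H_j=h_\theta(\xi'_j)$, which are independent, centered and bounded.
Since \eqref{remote} still holds, \eqref{deriv} is at most $C\sqrt n$. For
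$\theta=c/\sqrt n$ with $c$ small, the laws under $f_0$ and $f_\theta$ are at
distance at most $1/2$, and \eqref{gap} gives the result. \qed

\subsection{Proof of Proposition \ref{sobolev}}
In Section~\ref{lower}, take $\tau=0$, $t=\lceil C_1\sqrt\ell\,\rceil$ and
$\pi_\theta(x)=c_0(1+2\theta t^{-s}\cos tx)$. The densities $q\pi_0$ and
$q\pi_1$ belong to the class, and their squared distance is at least
$ct^{-2s}$. The bounds \eqref{deriv}, \eqref{packet} and \eqref{remote} are
unchanged.

For central and initial indices, the sum in \eqref{packet} runs over nonzero
vectors $v\in\{0,\pm t\}^W$. If one of the differences $(\nabla^mv)_k$ is not
zero, then $Q_W(v)\geq ct^2$ by \eqref{bessel}. Otherwise $v$ is a nonzero
polynomial of degree less than $m$. It then has at least $K$ nonzero entries,
and its weight is at most $C^Kt^{-sK}$. Since $K\ln t/\ell\to\infty$, we get
$|H_j|\leq n^{-2}$ for $C_1$ large enough. The two-point bound concludes the
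proof. \qed

\subsection{Proof of Proposition \ref{walk}}
The characteristic function of $U_k^{(r)}$ is
\[
\psi_r(x)=f^*(x)^r\,\big|\E e^{\ii x\varepsilon_0/p}\big|^{2p}
\prod_{j=1}^{p-1}f^*(jx/p)^2 ,
\]
so that $\psi_2/\psi_1=f^*$. For $|x|\leq p/\sigma$ we have
$|\E e^{\ii x\varepsilon_0/p}|\geq1/2$, and hence
\[
|\psi_1(x)|\geq(2A)^{-2p}(1+x^2)^{-\gamma p}\geq n^{-1/10-o(1)}.
\]
The sequence $U^{(r)}$ is $2p$-dependent, so
$\E|\hat\psi_r(x)-\psi_r(x)|^2\leq Cp/n$. Distinguishing whether
$|\hat\psi_1-\psi_1|\leq|\psi_1|/2$ or not, we find on this interval
\[
|\check f^*-f^*|\leq4\,\frac{|\hat\psi_1-\psi_1|+|\hat\psi_2-\psi_2|}
{|\psi_1|}.
\]
The risk is thus at most $o(n^{-1/2})+C(p/\sigma)^{-2s}$. \qed

\section{Technical lemmas}\label{technical}

In Lemmas \ref{local} to \ref{cost} we keep the convention of
Section~\ref{convention}. Thus
$S(\omega)=S_0(\omega)|1-e^{\ii\omega}|^{2d}$, with $S_0$ even, continuous
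and positive, provided that $d$ is read as $0$ when $\tau>0$. Let
$m=\lfloor d\rfloor+1$ and
\[
(\nabla^mv)_j=\sum_{r=0}^m(-1)^r\binom mrv_{j+r},\qquad
\|y\|_-^2=\int\frac{|y^*|^2}S\,d\mu .
\]
The map $\eta_k\mapsto e^{\ii k\omega}$ identifies the closed span of the
$\eta_k$ with a real subspace of $\mathbb L_2(S\,d\mu)$. Let $\zeta_j$ be the
Gaussian variable which corresponds to
$e^{\ii j\omega}(1-e^{\ii\omega})^m/S(\omega)$. For an interval $I$ of $2K+1$
integers, let $\HH_I$ be the span of the $\zeta_j$ with $j,j+m\in I$, and let
$P_I$ be the orthogonal projection on $\HH_I$. For $v\in\R^W$, put
\[
Q_W(v)=\Var\Big(P_W\sum_kv_k\eta_k\Big),\qquad
J_W(v)=Q_W(v)+\gamma\sum_{k\in W}\ln(1+v_k^2).
\]

\begin{lem}\label{local}
One has $P_I\eta_k=0$ for $k\notin I$. If $\tau=0$ and
$I\subset[1,\infty)$, then $P_I\varepsilon_k=0$ for $k\leq0$. If $y\in\R^W$
is orthogonal to the polynomials of degree less than $m$, then
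\begin{equation}\label{dual}
|v\cdot y|\leq Q_W(v)^{1/2}\|y\|_- .
\end{equation}
Moreover
\begin{equation}\label{bessel}
c\sum_{j,j+m\in W}(\nabla^mv)_j^2\leq Q_W(v)\leq Q(v),
\end{equation}
and the operator $\sum_{j\in\Z}P_{j+W}$ has norm at most $CK^{2m+1}$.
\end{lem}

\begin{proof}
For a finitely supported $u$, define $y$ by $y^*=(1-e^{\ii\omega})^mu^*$.
Then $\Cov(\sum u_j\zeta_j,\eta_k)=y_k$ and
$\Var(\sum u_j\zeta_j)=\|y\|_-^2$. As $\sum u_j\zeta_j$ runs over $\HH_I$,
the sequence $y$ runs over all the sequences supported in $I$ and orthogonal
to the polynomials of degree less than $m$. This gives the first claim and
\eqref{dual}. If $\tau=0$, then
$\zeta_j=\sigma^{-2}\sum_{k\geq j}a'_{k-j}\varepsilon_k$, where the $a'_k$
are the summable coefficients of $(1-z)^ma(z)$. This gives the second claim.

Since $|1-e^{\ii\omega}|^{2m}/S$ is bounded,
$\Var(\sum u_j\zeta_j)\leq C\|u\|^2$. By duality,
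\begin{equation}\label{frame}
\sum_j\Cov(G,\zeta_j)^2\leq C\Var G
\end{equation}
for every square integrable $G$. Taking $G=P_W\sum v_k\eta_k$ gives the left
inequality in \eqref{bessel}. The right one is clear.

Finally, if $u$ is supported in $I$, then $|u^*|^2\leq(2K+1)\|u\|^2$. So at
least half of the mass of $|u^*|^2$ lies in $\{|\omega|>1/(2K+1)\}$, and
$\Var(\sum u_j\zeta_j)\geq cK^{-2m}\|u\|^2$. Hence
$\Var(P_IG)\leq CK^{2m}\sum_{j\in I}\Cov(G,\zeta_j)^2$. We sum over the
translates $I$ of $W$ and use \eqref{frame}.
\end{proof}

\begin{lem}\label{drop}
Let $P_j$ be the projections on finitely many subspaces $\HH_j$ of a Gaussian
space, with $\|\sum_jP_j\|\leq\Lambda$. If $F_j$ is a square integrable
function of $\HH_j$, then $\Var(\sum_jF_j)\leq\Lambda\sum_j\Var F_j$.
\end{lem}

\begin{proof}
We may assume that the $F_j$ are centered. Let $F=\sum F_j$, and let $\E_j$
be the conditional expectation given $\HH_j$. On the Wiener chaos of order
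$k\geq1$, $\E_j$ acts as $P_j^{\otimes k}\leq P_j\otimes\mathrm{Id}$.
Therefore $\sum_j\E(\E_jF)^2\leq\Lambda\,\E F^2$. It remains to apply the
Cauchy--Schwarz inequality to $\E F^2=\sum_j\E(F_j\,\E_jF)$.
\end{proof}

Fix a smooth, even and positive definite function $\chi$, supported in
$[-1/2,1/2]$, with $\chi(0)=1$. Let $\chi_p$ be the sequence
$(\chi(j/p))_j$, and let
$S_\lambda(\omega)=S_0(\omega)(|1-e^{\ii\omega}|+\lambda)^{2d}$.

\begin{lem}\label{cutoff}
\begin{enumerate}
\item Let $p\to\infty$ and $\lambda\geq1/p$. For each of the two norms
$(\int|y^*|^2S_\lambda^{\pm1}d\mu)^{1/2}$, multiplication by $\chi_p$ has
norm at most $1+C/(\lambda p)+o(1)$.
\item If $p=o(K)$ is a positive integer, then, uniformly in $v\in\R^W$,
\[
Q(\chi_Kv)^{1/2}\leq(1+o(1))\,Q_W(v)^{1/2}+Cp^{-d}\|v\| .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) Write $\chi(x)=\E e^{\ii x\Theta}$, where $\Theta$ has moments of all
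orders. Multiplication by $(e^{\ii j\Theta/p})_j$ translates $y^*$ by
$\Theta/p$. Such a translation changes $S_\lambda$ by a factor at most
$\varrho(\Theta/p)(1+|\Theta|/(\lambda p))^{2d}$, where $\varrho$ is bounded
and tends to $1$ at the origin. We conclude by Minkowski's inequality and
dominated convergence.

(2) Choose $\lambda$ with $\lambda p\to0$ and $\lambda K\to\infty$. There is
a real sequence $y$ with $\|y\|_-\leq1$ and
$Q(\chi_Kv)^{1/2}=(\chi_Kv)\cdot y=v\cdot z$, where $z=\chi_Ky$. By (1),
$\int|z^*|^2S_\lambda^{-1}d\mu\leq1+o(1)$. Split $z=z_1+z_2$ with
\[
z_1^*=(1-D)^mz^*,\qquad
D(\omega)=\Big|\frac1p\sum_{j=0}^{p-1}e^{\ii j\omega}\Big|^{2m}\in[0,1].
\]
The sequence $z_1$ is supported in $W$ and is orthogonal to the polynomials
of degree less than $m$.

We claim that $(1-D)^{2m}S_\lambda/S\leq1+o(1)$. For
$|\omega|\geq\sqrt{\lambda/p}$, the ratio $S_\lambda/S$ tends to $1$
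uniformly. For the other $\omega$, the left side is at most
$C(p|\omega|)^{4m}(1+\lambda/|\omega|)^{2d}=o(1)$. Hence
$\|z_1\|_-\leq1+o(1)$. On the other hand, $|z_2^*|\leq mD|z^*|$ and
\[
D^2S_\lambda\leq C(1+p|\omega|)^{-4m}(|\omega|+1/p)^{2d}\leq Cp^{-2d},
\]
so that $\|z_2\|\leq Cp^{-d}$. We bound $v\cdot z_1$ by \eqref{dual} and
$v\cdot z_2$ by the Cauchy--Schwarz inequality.
\end{proof}

Let $V_n=\int S^{-1}d\mu$ if $d<1/2$, $V_n=\ln\ell/(\pi S_0(0))$ if $d=1/2$,
and $V_n=L^{2d-1}$ if $d>1/2$.

\begin{lem}\label{cost}
Let $v\in\R^W$.
\begin{enumerate}
\item If $J_W(v)\leq2\ell$, then
$\|v\|_\infty\leq C\ell^{1/10}+C_n\sqrt{V_nQ_W(v)}$, where the sequence $C_n$
is bounded, and tends to $1$ if $d\leq1/2$.
\item $T_n^2\sim\ell V_n$ if $d\leq1/2$, and $T_n^2\asymp\ell V_n$ if
$d>1/2$.
\item If $J_W(v)\leq2\ell$ and $\|v\|_\infty\geq T_n$, then
$Q_W(v)\geq c\ell$.
\item For every $\delta>0$ there is $\delta'>0$ such that
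$|v_0|\geq(1+\delta)T_n$ implies $J_W(v)\geq(1+\delta')\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) At most $10L$ sites satisfy $|v_k|>\ell^{1/10}$. Fix $j\in W$ and an
interval of $p=\lceil20L\rceil$ sites of $W$ containing $j$. Let $E$ be the
set of the sites of this interval where $|v_k|\leq\ell^{1/10}$, so that
$|E|\geq p/2$.

Let $P$ be a polynomial of degree less than $m$ whose coefficient vector has
norm one. For $c$ small, the subset of $[-1,1]$ where $|P|\leq c$ has measure
at most $1/8$ and at most $m$ components. It follows that
$p^{-1}\sum_{k\in E}P((k-j)/p)^2$ is bounded below by a positive constant. We
represent the functional $P\mapsto P(0)$ in the corresponding scalar product.
This gives weights $u_k$, $k\in E$, with $|u_k|\leq C/p$, such that
$y=\ind_{\{j\}}-u$ is orthogonal to the polynomials of degree less than $m$.

For $|\omega|\leq1/p$ we use $|y^*(\omega)|\leq C(p|\omega|)^m$. For
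$|\omega|>1/p$ we use $S^{-1}\leq Cp^{2d}$ and $\|u\|^2\leq C/p$. We obtain
\[
\|y\|_-\leq\Big(\int_{|\omega|>1/p}\frac{d\mu}S\Big)^{1/2}+Cp^{d-1/2}
=:C_n\sqrt{V_n},
\]
and $C_n$ has the stated behavior. Since
$|v_j|\leq|v\cdot y|+C\ell^{1/10}$, the claim follows from \eqref{dual}.

(2) The upper bounds follow from (1), because $J_W\leq J$. For the lower
bounds, define $u$ by $u^*=1/S_\lambda$. Then $|u_j|\leq u_0$ and
$\int|u^*|^2S_\lambda\,d\mu=u_0$. For $1/\lambda\leq p\leq K$, the vector
$v=t\chi_pu/u_0$ has $v_0=t$, and Lemma~\ref{cutoff}(1) gives
\[
J(v)\leq\Big(1+\frac C{\lambda p}+o(1)\Big)^2\frac{t^2}{u_0}
+\gamma(p+1)\ln(1+t^2).
\]
If $d\leq1/2$, take $p=L/\ln\ell$ and $\lambda=(\ln\ell)/p$. Then
$u_0\sim V_n$, and $J(v)\leq(1+o(1))t^2/V_n+o(\ell)$ for $t\leq\ell$. If
$d>1/2$, take $p=cL$ with $c$ small, and $\lambda=1/p$. Then
$u_0\asymp V_n$, and $J(v)\leq Ct^2/V_n+\ell/2$ for $t\leq\ell^d$.

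(3) This follows from (1) and (2).

(4) For $d\leq1/2$, this also follows from (1) and (2). Let $d>1/2$, and
suppose that $|v_0|\geq(1+\delta)T_n$ and $J_W(v)<(1+\delta')\ell$ with
$\delta'<1/2$. By (1),
\[
\|v\|^2\leq10L\|v\|_\infty^2+(2K+1)\ell^{1/5}\leq C\ell L^{2d}.
\]
We apply Lemma~\ref{cutoff}(2) with $p=\lfloor\sqrt{KL}\rfloor$, for which
$p^{-2d}\|v\|^2=o(\ell)$. Since $|\chi|\leq1$, the vector $v'=\chi_Kv$
satisfies $J(v')\leq(1+\delta'+o(1))\ell$, and $v'_0=v_0$. By (3),
$Q(v')\geq c\ell$. So $v''=v'/(1+\delta/2)$ satisfies $|v''_0|>T_n$ and
\[
J(v'')\leq\big(1+\delta'+o(1)\big)\ell-c\big(1-(1+\delta/2)^{-2}\big)\ell .
\]
For $\delta'$ small enough, this contradicts the definition of $T_n$.
\end{proof}

\begin{lem}\label{envelope}
There is an even entire function $q$ such that, for real $x$ and $y$,
\[
q(x)\asymp e^{-\sqrt{|x|}},\qquad|q(x+\ii y)|\leq Ce^{6|y|}q(x).
\]
Its Fourier transform $q^*$ is continuous, nonnegative, positive on $[-1,1]$
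and supported in $[-6,6]$.
\end{lem}

\begin{proof}
Let $q_0(z)=\prod_{j\geq1}\big(\sin(zj^{-3/2})/(zj^{-3/2})\big)^2$. This is
the characteristic function of a sum of independent uniform variables. Hence
$q_0^*$ is positive on $(-h,h)$ and vanishes elsewhere, with
$h=2\sum j^{-3/2}\in(2,6)$. From
$|\sin w/w|\leq e^{|\operatorname{Im}w|}\min(1,1/|w|)$ we get
\[
|q_0(x+\ii y)|\leq C\exp(6|y|-c|x|^{2/3}).
\]
Let $q$ be the convolution of $q_0$ with $e^{-\sqrt{|x|}}$. The bounds on $q$
follow from $q_0\geq0$ on $\R$ and from
$\big|\sqrt{|x-u|}-\sqrt{|x|}\big|\leq\sqrt{|u|}$. The Fourier transform of
$e^{-\sqrt{|x|}}$ is a multiple of a symmetric stable density, so it is
positive.
\end{proof}

\begin{lem}\label{deviation}
Under $(\mathbf A_1)$--$(\mathbf A_3)$, with probability at least
$1-Cn^{-2}$,
\[
\sup_{v\in\mathcal B}|\partial^r\hat\Phi(v)-\partial^r\Phi(v)|
\leq R^5/\sqrt n,\qquad r=0,1,2 .
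\]
\end{lem}

\begin{proof}
With the required probability, $|Y_k|\leq R$ for $1\leq k\leq n$ and the
bound of $(\mathbf A_3)$ holds. Then $|\hat Y_k|\leq2R$ for $k>n/2$, and
replacing $\hat Y$ by $Y$ changes $\partial^r\hat\Phi$ by at most
$CKR^4/\sqrt n$. Let $\bar Y_k$ be $Y_k$ truncated to $[-R,R]$. It remains to
study the mean $\Sigma(v)$ of the variables
$(\ii\bar Y_k)^r\exp(\ii\sum_jv_jY_{k+j})$. Its expectation is
$\partial^r\Phi(v)+O(1/n)$.

For fixed $\xi$, $\Sigma(v)$ is a Lipschitz function of
$(\eta_1,\dots,\eta_n)$ with constant $CKR^3/\sqrt n$. This Gaussian vector
has a covariance matrix of bounded norm. Also, changing one $\xi_k$ changes
$\Sigma(v)$ by at most $CKR^2/n$. We apply Gaussian concentration given
$\xi$, and then the bounded differences inequality to
$\E(\Sigma(v)\mid\xi)$:
\[
\mathbb P\big(|\Sigma(v)-\E\Sigma(v)|>R^4/\sqrt n\big)\leq Ce^{-cR^2/K^2}.
\]
We take a union bound over a grid of $\mathcal B$ of mesh $1/n$, which has at
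most $e^{C\ell^2}$ points. Moving to the nearest grid point costs at most
$CKR^3/n$.
\end{proof}

\begin{lem}\label{filter}
Assume $(\mathbf A_1)$ and $(\mathbf A_2)$. Then $(\mathbf A_3)$ holds for
$\hat b=b$. If $d$ is an integer, it also holds for an estimator $\hat b$
which uses only the data, $d$ and $\sigma$.
\end{lem}

\begin{proof}
The $\mathbb L_p$ norm of $\xi_0$ is at most $Cp^3$. We repeatedly use
Markov's inequality with $p=\ell$: a variable exceeds $e^4$ times its
$\mathbb L_\ell$ norm with probability at most $n^{-4}$.

Let $\hat b=b$ and $k>n/2$. If $d\geq1/2$, then
$Y_k-\hat Y_k=\sum_{j\geq k}b_j\varepsilon_{k-j}$, which has variance
$O(1/n)$. If $d<1/2$, there is the additional term
$\sum_{j\geq k}b_jX_{k-j}$. Its variance is exponentially small if $d=0$. If
$0<d<1/2$, it is at most
\[
C\sum_{j\geq k}j^{-1-d}\sum_{h\geq0}(j+h)^{-1-d}(1+h)^{2d-1}=O(1/n).
\]
In all cases $Y_k-\hat Y_k$ is a linear combination of the $\xi_j$ and
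$\varepsilon_j$ whose squared coefficients sum to $O(1/n)$. The
Marcinkiewicz--Zygmund inequality gives
$\max_k|Y_k-\hat Y_k|\leq\ell^4/\sqrt n$ with probability at least
$1-n^{-3}$.

Now let $d$ be an integer. Let $D_k$ be the $d$-th backward difference of
$Z$, with $Z_k=0$ for $k\leq0$. Up to an exponentially small term, $D_k$ is
for $k>n/4$ the sum of the stationary process with filter $1/\beta$ and of
the $d$-th difference of the errors. Let $\varrho(h)$ be the autocovariance
of the first process. For $0\leq h\leq p_n=\lfloor\ell^2\rfloor$, estimate it
by the mean of $D_kD_{k-h}$ over $n/2<k\leq n$, minus the known contribution
of the errors.

Write $D_kD_{k-h}-\E D_kD_{k-h}$ as a series of martingale differences with
respect to the filtration of $(\xi_j,\varepsilon_j)$. The coefficients of
$1/\beta$ decay geometrically, so the $\mathbb L_\ell$ norms of these
differences sum to at most $\ell^C$, uniformly in $h$. Burkholder's
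inequality then gives
$\max_h|\hat\varrho(h)-\varrho(h)|\leq\ell^C/\sqrt n$ with probability at
least $1-n^{-3}$.

Let $\hat\beta_0=1$, and let $\hat\beta_1,\dots,\hat\beta_{p_n}$ solve the
Yule--Walker equations
\[
\sum_{j=0}^{p_n}\hat\beta_j\,\hat\varrho(|h-j|)=0,\qquad1\leq h\leq p_n,
\]
with $\hat\beta(z)=1$ if the system is singular. The coefficients of $\beta$
solve the same equations with $\varrho$, up to $O(e^{-cp_n})$. The Toeplitz
matrices of $\varrho$ have eigenvalues bounded below, because $\|f\|\leq A$
bounds $\Var\xi_0$ from below. Hence
$\sum_j|\hat\beta_j-\beta_j|\leq\ell^C/\sqrt n$.

Take $\hat b(z)=(1-z)^d\hat\beta(z)$. With probability at least $1-n^{-3}$ we
have $\max_{k\leq n}|D_k|\leq\ell^C$. The residuals then differ from those of
the known filter by at most $\ell^C/\sqrt n$. If $d=0$, a Neumann series in
the algebra of summable sequences gives $\|\hat a-a\|\leq\ell^C/\sqrt n$.
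\end{proof}

\end{document}
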